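# Resolving View Ambiguities by Convex Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-view object-centric models such as VISA encode each view separately and average the resulting slots with confidence weights. This handles an occlusion by ignoring the views in which the object is hidden. We ask whether it can handle a *view ambiguity*, where no view determines the object. We prove that it can. For analytic immersive renderers, every square-integrable attribute determined by the set of all views can be recovered to any accuracy, without viewpoint annotations or a nonlinear readout. A local version allows occlusions. The proof is a Kakeya-type construction in which weights on still images simulate motion parallax of every order. We also determine the cost. For rigid shapes, which three views determine exactly, the optimal squared error with $V$ views is of order $1/V$, and some attributes converge arbitrarily slowly. With uniform weights, the best correlation with the squared volume of a Gaussian tetrahedron is $\sqrt5/3$.

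## 1. Introduction

An object representation should describe the object and not the camera. Kori, Toni & Glocker (2025) identify two obstacles to this: objects hide one another, and different objects can look alike from particular viewpoints. Their model, View-Invariant Slot Attention (VISA), addresses both with one operation. It extracts slots from each image, aligns them, and forms a convex combination. The result is meant to be the object's code, up to an affine map.

The operation is easy to understand when some view is decisive, as in their example of a pyramid that resembles a cube in two images out of three. For general shapes no view is decisive. Every image of a rigid point set is consistent with a continuum of shapes, and no non-constant function of one image is view-invariant (Burns et al., 1993). Classical methods recover shape by comparing images, whereas the VISA encoder compares them only to order its slots. This raises our question:

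> *Can a confidence-weighted average of single-view slots recover something that no single view determines? If so, with how many views?*

Our contributions are:

(i) We prove that averages of non-negative single-image features can simulate averages of features of an infinitesimal camera motion. Hence convex aggregation recovers every attribute that such a motion reveals (Theorems 5.1 and 5.4).

(ii) We prove a lower bound on the error of every encoder. It has three regimes, set by the dimension of the ambiguity, and each is attained (Theorem 5.6).

(iii) For rigid shapes, we find the optimal rate, show that the confidence weights are indispensable, and show that (i) admits no general rate (Theorem 6.1).

## 2. Related Works

**Multi-view identifiability.** Kori et al. (2024; 2025) study identifiability of slot distributions, building on Kivva et al. (2022). Von Kügelgen et al. (2021) and Yao et al. (2024) identify shared content when each view is an invertible function of the latents it depends on. We study the content computed for an individual scene, when no view determines it.

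**Pooling and view invariants.** Burns et al. (1993) and Moses & Ullman (1992) rule out general single-view invariants. Mean pooling *followed by a nonlinear network* is universal (Zaheer et al., 2017; Pevný & Kovařík, 2019), but affine identifiability allows no such network. Our aggregator is the attention pooling of Ilse et al. (2018), applied to manifold-shaped bags as in Babenko et al. (2011). Satopää (2017) proves a qualitative inefficiency result for means of calibrated forecasts. Our lower bound is quantitative and needs no calibration.

**Prescribed projections.** The closest mathematical results are Davies' (1952) covering theorem and Falconer's (1986) digital sundial, which concern lines and flats. Chang et al. (2023; 2026) extend them to families of plane curves. We borrow their Venetian blind idea, in a series form reminiscent of Sawyer (1987). Our conclusion is approximate where theirs are exact. It holds, however, for curved families with any number of parameters, in every dimension and codimension, and it separates surfaces by derivatives of every order.

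## 3. Preliminaries

**Convex aggregation.** An *encoder* consists of Borel maps $s_k:\mathbb R^n\to\mathbb R^d$ (slots) and $\pi_k:\mathbb R^n\to(0,\infty)$ (weights), for $k\in[K]$. If image $x^i$ contributes slot $k_i$ to an object, the aggregate content is

$$\hat c=\sum_{i=1}^V\alpha_i\,s_{k_i}(x^i),\qquad \alpha_i=\frac{\pi_{k_i}(x^i)}{\sum_{j=1}^V\pi_{k_j}(x^j)}.\tag{1}$$

This is the content mean in VISA. Its view transformation and EM iterations act on one image at a time, so they are part of $(s,\pi)$.

**Identifiable representations.** The equivalence $\sim_s$ of Kori et al. (2024) allows a slot permutation and a shared affine map. Affine maps commute with (1), so we absorb them into the slots.

## 4. Aggregation Formalism

**Scene model.** A scene $c$ is a random vector. Viewpoints $v,v_1,v_2,\dots$ are i.i.d., independent of $c$, and have a density on a smooth manifold $\mathcal V$. The images are $x=f(c,v)$ and $x^i=f(c,v_i)$, for a Borel map $f$ into $\mathbb R^n$. Viewpoints are not observed.

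A *code* is a square-integrable vector $\Phi(c)$. Slots are also assumed square-integrable, and the error is

$$\mathcal E_V=\mathbb E\|\hat c-\Phi(c)\|^2.$$

**Matching.** A matching is *scene-based* if $k_i=\kappa(c,x^i)$ for all $i$. It is *anchored* if $k_1$ is a function of $(c,x^1)$ and $k_i=\kappa(c,x^1,x^i)$ for $i\ge2$. The first kind may consult the true scene. The second includes VISA's Hungarian matching to the first view.

**Assumption 4.1 (Piecewise smooth rendering).** On an open set $\Omega$ of pairs $(c,v)$, of probability one, $f$ is $C^\infty$ and $D_vf$ has constant rank $q$, where $1\le q<n$.

Discontinuities at occlusion boundaries are allowed.

**Definition 4.2 (Parallax).** On $\Omega$, put

$$J^0=f,\qquad J^{r+1}=(J^r,\ \operatorname{im}D_vJ^r),$$

recording a subspace by its orthogonal projector. Let $\mathcal J=\sigma(J^0,J^1,\dots)$.

The images of a scene form a $q$-dimensional surface. The variables $J^0,J^1,J^2,\dots$ record a point on it, then its tangent plane, then its curvature, and so on. They do not depend on how viewpoints are parametrised. The encoder sees only $J^0$.

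## 5. Theoretical Analysis

We first show what convex aggregation can recover, and then how fast. Complete proofs are in Appendix A.

**Theorem 5.1 (Parallax principle).** *Under Assumption 4.1, let $\omega\ge0$ be integrable and $\mathcal J$-measurable. There are continuous, compactly supported functions $w_j\ge0$ on $\mathbb R^n$ such that*

$$\mathbb E[w_j(x)\mid c]\longrightarrow\mathbb E[\omega\mid c]\quad\text{in probability.}$$

> **Intuition: Blinds in image space.** One image cannot tell how the surface through it is tilted. A tiny Venetian blind, however, catches surfaces with one tilt and lets most others pass. An image lying on a slat is therefore evidence about the tilt.

*Proof sketch.* We scatter small rotated blinds according to a Poisson process, with amplitudes given by $\omega$. This replaces a function of $J^{r+1}$ by a function of $J^r$. We then iterate.

**Assumption 5.2 (Parallax sufficiency).** There is an event $U\in\mathcal J$, with $\mathbb P(U\mid c)>0$ almost surely, such that $\mathbf 1_U\Phi(c)$ is almost surely equal to a $\mathcal J$-measurable variable.

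In words, a small camera motion determines the code from some viewpoints, for instance those where the object is unoccluded. For analytic renderers it is enough that all views together determine the code.

**Lemma 5.3 (Analytic rendering).** *Under Assumption 4.1, let $\mathcal V$ be a compact connected analytic manifold without boundary. Suppose that, on a set of scenes of probability one, $f(c,\cdot)$ is an analytic immersion and the set $f(c,\mathcal V)$ determines $\Phi(c)$. Then Assumption 5.2 holds.*

> **Example: Seeing every part is not enough.** Let $c$ be uniform on $\{\pm1\}^2$ and $v$ uniform on $(0,1)$. Let $x=(v,c_1)$ for $v<\frac12$ and $x=(v,c_2)$ otherwise, and take $\Phi=c_1c_2$. With one slot and fixed viewpoints, $\hat c$ has the sign of a sum $a(c_1)+b(c_2)$. Since $\sum_c c_1c_2(a(c_1)+b(c_2))=0$, some scene has $\Phi\hat c\le0$. So $\mathcal E_V\ge\frac14$ for every $V$, and Assumption 5.2 cannot be dropped below.

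**Theorem 5.4 (Signature views).** *Under Assumption 4.1, let each of the object codes $\Phi_1,\dots,\Phi_{K-1}$ satisfy Assumption 5.2. For every $\varepsilon>0$ there is a bounded continuous encoder with $\sum_k\pi_k=1$, for which Hungarian matching returns the identity, such that for all $k<K$ and all large $V$,*

$$\mathbb E\|\hat c_k-\Phi_k(c)\|^2\ \le\ \mathbb E\sum_{i=1}^V\alpha_{ik}\|s_k(x^i)-\Phi_k(c)\|^2\ <\ \varepsilon .$$

*Here $\alpha_{ik}$ are the weights in (1) for slot $k$. Slots carry one extra coordinate for matching, which the affine readout discards.*

> **Intuition: Signature views.** The middle term says that errors are not merely cancelling. The views that receive the weight are individually almost correct, even if every image is ambiguous. Most scenes that could produce such an image also produce images that outweigh it. Winning the competition supplies the missing information.

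*Proof sketch.* We quantise the code, apply Theorem 5.1 to each cell, and let the cells vote.

**Definition 5.5 (Dimension of ambiguity).** For $m>0$, a code is *$m$-ambiguous* if there are a set $B$ of scenes of positive probability and a constant $C\ge1$ such that

$$\mathbb P\big(c\in B,\ \|s(x)-\Phi(c)\|\le t\big)\le Ct^m\quad\text{for all Borel } s \text{ and all } t>0.$$

**Theorem 5.6 (Harmonic bound).** *In any scene model and for any encoder, put*

$$d_i=\min_k\|s_k(x^i)-\Phi(c)\|,\qquad H_V=\mathbb E\Big[\Big(\sum_{i\le V}d_i^{-2}\Big)^{-1}\Big].$$

*(a) Scene-based matchings satisfy $\mathcal E_V\ge H_V$. Anchored matchings satisfy $\mathcal E_{V+1}+\mathcal E_{2V+1}\ge H_{2V+1}/7$ for $V\ge2$.*

*(b) If $\Phi$ is $m$-ambiguous, then $H_V\ge a\,\varepsilon_m(V)$ for $V\ge2$, where $a>0$ depends only on $m,C,K,\mathbb P(B)$, and*

$$\varepsilon_m(V)=\begin{cases}V^{-2/m}&m<2,\\ (V\log V)^{-1}&m=2,\\ V^{-1}&m>2.\end{cases}$$

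*(c) For every $m$, some model with an $m$-ambiguous code has a one-slot encoder with $\mathcal E_V=O(\varepsilon_m(V))$.*

> **Intuition: Lucky views.** Weights improve the rate only by finding unusually accurate views. Beyond two dimensions of ambiguity, these are too rare to matter.

*Proof sketch.* Writing the normalisation as a Laplace integral shows that the cross terms in the squared error have non-negative mean. Cauchy–Schwarz bounds the diagonal terms.

## 6. Case Study: Rigid Shapes

Let $X\in\mathbb R^{3\times p}$, with $p\ge3$, have independent standard Gaussian entries. Its columns are the vertices of an object, relative to a reference vertex. An image $x$ consists of the first two rows of $RX$, where $R$ is uniform on $SO(3)$. The shape is $G=X^\top X$. Three views determine $G$ almost surely (Ullman, 1979).

**Theorem 6.1 (Rigid shapes).** *For one-slot encoders in this model:*

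*(a) Every square-integrable code $\Phi(G)$ satisfies $\inf_{s,\pi}\mathcal E_V\to0$.*

*(b) Let $p=3$ and $\Phi=\det G$, which is $36$ times the squared volume. With constant weights, the supremum of $\operatorname{corr}(\hat c,\Phi)$ over all $s$ and $V$ is $\sqrt5/3$.*

*(c) If $G$ is a Lipschitz function of $\Phi(G)$, then $\Phi$ is $p$-ambiguous. For $\Phi=G$, we have $\inf_{s,\pi}\mathcal E_V=\Theta(1/V)$.*

*(d) For every sequence $b_V\to0$, some code $\Phi(G)\in\{\pm1\}$ has $\inf_{s,\pi}\mathcal E_V\ge b_V$ for all large $V$.*

By (a) and (b), confidence weights raise the attainable correlation from about $0.745$ to $1$, in a model with no occlusion at all. By (c), no code from which a Lipschitz decoder can read the shape escapes the $1/V$ barrier.

## 7. Conclusion & Discussion

Convex aggregation can resolve view ambiguities, but it may need very many views where joint processing needs three. Theorem 5.4 applies equally to a code and to its nonlinear reparametrisations. Approximate view invariance therefore cannot, by itself, single out an affine class of representations.

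**Limitations & future work.** We prove that the encoders exist, not that training finds them. They are highly oscillatory and assume noiseless images. We do not claim that parallax sufficiency is necessary. The anchored bound couples two numbers of views, and it does not cover a slot permutation chosen after seeing all views.

## Impact Statement

This work is mathematical, and we foresee no direct societal consequences.

## References

- Babenko, Verma, Dollár & Belongie (2011). Multiple instance learning with manifold bags. *ICML*.
- Burns, Weiss & Riseman (1993). View variation of point-set and line-segment features. *IEEE TPAMI*.
- Chang, McDonald & Taylor (2023). Prescribed projections and efficient coverings by curves in the plane. arXiv:2310.08776.
- Chang, Fraser, McDonald, Meyer & Taylor (2026). Prescribed projections for a general class of maps and efficient covering by variable plane curves. arXiv:2609.31602.
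- Davies (1952). On accessibility of plane sets and differentiation of functions of two real variables. *Proc. Cambridge Philos. Soc.*
- Falconer (1986). Sets with prescribed projections and Nikodym sets. *Proc. London Math. Soc.*
- Ilse, Tomczak & Welling (2018). Attention-based deep multiple instance learning. *ICML*.
- Kivva, Rajendran, Ravikumar & Aragam (2022). Identifiability of deep generative models without auxiliary information. *NeurIPS*.
- Kori et al. (2024). Identifiable object-centric representation learning via probabilistic slot attention. *NeurIPS*.
- Kori, Toni & Glocker (2025). Identifiable object representations under spatial ambiguities. arXiv:2506.07806.
- von Kügelgen et al. (2021). Self-supervised learning with data augmentations provably isolates content from style. *NeurIPS*.
- Moses & Ullman (1992). Limitations of non model-based recognition schemes. *ECCV*.
- Pevný & Kovařík (2019). Approximation capability of neural networks on spaces of probability measures and tree-structured domains. arXiv:1906.00764.
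- Satopää (2017). Combining information from multiple forecasters: inefficiency of central tendency. arXiv:1706.06006.
- Sawyer (1987). Families of plane curves having translates in a set of measure zero. *Mathematika*.
- Ullman (1979). The interpretation of structure from motion. *Proc. R. Soc. B*.
- Yao et al. (2024). Multi-view causal representation learning with partial observability. *ICLR*.
- Zaheer et al. (2017). Deep sets. *NeurIPS*.

## A. Proofs

Put $\ell=n-q$ and $T_0=\mathbb R^q\times\{0\}$. Let $\mathbb G$ be the space of $q$-dimensional subspaces of $\mathbb R^n$, with an $O(n)$-invariant metric and invariant probability measure $\gamma$. For a probability density $g$ on $\mathbb R^n$, let $g_T(y)=\int_Tg(y+t)\,dt$ be its marginal on $T^\perp$.

### A.1. Two lemmas

**Lemma A.1 (Directional filter).** *For every open neighbourhood $\mathcal N$ of $T_0$ there are a neighbourhood $\mathcal K$ of $T_0$ and a constant $C_0$ with the following property. For every $\epsilon>0$, some continuous compactly supported probability density $g$ satisfies*

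$$g_T\le C_0\quad(T\in\mathcal K),\qquad \operatorname{vol}\{g_T>0\}\le\epsilon\quad(T\notin\mathcal N).$$

*Proof.* In an orthonormal basis of $T^\perp$, write the projection onto $T^\perp$ as $(u,y)\mapsto Q_1u+Q_2y$. For $A\in\mathbb R^{q\times\ell}$, put $\Delta_T(A)=\det(Q_1A+Q_2)$.

**A path of slopes.** Let $T\ne T_0$, so that $Q_1\neq0$. The spaces $T$ and $T_0$ have a common complement, which is a graph $\{(Ay,y)\}$. Then $M=Q_1A+Q_2$ is invertible, and

$$\Delta_T(A+ab^\top)=\Delta_T(A)\,(1+b^\top M^{-1}Q_1a).$$

So $\Delta_T$ takes both signs. The condition $\Delta_T(A)\Delta_T(A')<0$ is open in $T$. By compactness, there is a finite set of matrices on which every $\Delta_T$ with $T\notin\mathcal N$ takes both signs.

Join these matrices by a polygonal path that starts at $0$ and has length $L>0$ in operator norm. Divide it into $N\ge2$ equal steps, with endpoints $A_0=0,A_1,\dots,A_N$. Below, constants $C$ are independent of $N$ and $T$. For each $T\notin\mathcal N$, the function $\Delta_T$ vanishes somewhere on the path. Hence

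$$|\Delta_T(A_i)|\le C/N\quad\text{for some }i\ge1.\tag{2}$$

**The blind.** Write $\{\cdot\}$ for the coordinatewise fractional part. On $[0,1)^\ell$, define

$$h(y)=\sum_{i=1}^N(A_i-A_{i-1})\,N^{-i}\{N^iy\}.$$

On each grid cube of side $N^{-i}$, the first $i$ terms sum to $A_iy$ plus a constant. The sum of the remaining terms has norm and oscillation at most $2L\sqrt\ell\,N^{-i-2}$ on all of $[0,1)^\ell$.

Let $\kappa=1/(4\ell N)$. Let $Y$ be the set of $y$ such that $\{N^iy\}\in[\kappa,1-\kappa]^\ell$ for all $1\le i\le N$. Then $\operatorname{vol}Y\ge\frac12$. Take the law of $(h(y),y)$ for $y$ uniform on $Y$, and convolve it with a continuous density supported in the ball of radius $N^{-N-1}$. Call the result $g$.

**Directions outside $\mathcal N$.** Choose $i$ as in (2). The set $\{g_T>0\}$ is covered by $N^{i\ell}$ translates of the $CN^{-i-1}$-neighbourhood of $(Q_1A_i+Q_2)[0,N^{-i}]^\ell$. Its volume is therefore at most $|\Delta_T(A_i)|+C/N$, which is below $\epsilon$ for large $N$.

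**Directions near $T_0$.** Let $y,y'\in Y$. If they share a grid cube at every level, then $h(y)-h(y')=A_N(y-y')$. Otherwise, let $i$ be the first level that separates them. Then $\|y-y'\|\ge2\kappa N^{-i}$, and

$$\|h(y)-h(y')\|\le\|A_{i-1}(y-y')\|+2L\sqrt\ell\,N^{-i-1}\le L'\|y-y'\|,$$

where $L'=L(1+4\ell^{3/2})$ does not depend on $N$.

Let $\mathcal K$ be a neighbourhood of $T_0$ on which $\|Q_1\|\le1/(4L')$ and all singular values of $Q_2$ are at least $3/4$. For $T\in\mathcal K$, the map $y\mapsto Q_1h(y)+Q_2y$ on $Y$ has a $2$-Lipschitz inverse. The image of the uniform law on $Y$ thus has density at most $C_0=2^{\ell+1}$. Convolution preserves this bound. ∎

**Lemma A.2 (One order of parallax).** *Let $F(c,v)\in\mathbb R^n$ satisfy Assumption 4.1, and put $T=\operatorname{im}D_vF$. Let $\omega\in C_c(\mathbb R^n\times\mathbb G)$ take values in $[0,1]$. For every $\eta>0$, some non-negative $w\in C_c(\mathbb R^n)$ satisfies*

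$$\mathbb P\Big(\big|\mathbb E[w(F)\mid c]-\mathbb E[\omega(F,T)\mid c]\big|>3\eta\Big)\le\eta.$$

*Proof.* **Choice of scale.** Choose a radius such that $|\omega(x,S)-\omega(x,S')|\le\eta$ whenever $S,S'$ are within that distance. Let $\mathcal N$ be the open ball of this radius about $T_0$. Take $\mathcal K$ and $C_0$ from Lemma A.1, and put $\theta_0=\gamma(\mathcal K)>0$.

For an integer $j\ge C_0$, take $g$ from that lemma with $\epsilon=j^{-3^j}$. Let $\zeta=g_S(y)$, where $S\sim\gamma$ and then $y\sim g_S$. The $j$ intervals $(j^{3^a},j^{3^{a+1}}]$, for $0\le a<j$, are disjoint. One of them, say $(\Lambda,\Lambda^3]$, therefore contains $\zeta$ with probability at most $1/j$. Define

$$\vartheta(S)=\int g_S\,\mathbf 1\{g_S\le\Lambda\},\qquad\theta=\int\vartheta\,d\gamma.$$

Then $\Lambda\ge j$ and $\theta\ge\theta_0$. Outside $\mathcal N$ we have $\vartheta\le\Lambda\epsilon\le1/j$.

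**Random weights.** Take a Poisson process of points $(z,R)\in\mathbb R^n\times O(n)$ with intensity $\Lambda^2\delta^{-\ell}\,dz\,dR$, where $dR$ is Haar probability measure. Put

$$w(x)=\frac1{\theta\Lambda^2\delta^q}\sum_{(z,R)}\omega(z,RT_0)\,g\Big(\frac{R^{-1}(x-z)}\delta\Big).$$

Almost surely only finitely many terms are non-zero. Also, $\mathbb Ew(x)\le1/\theta_0$ for every $x$.

**One patch.** In some orthonormal coordinates, let $x_u=(u,\psi(u))$, where $\psi:\mathbb R^q\to\mathbb R^\ell$ is smooth with bounded derivative. Let $T_u$ be the tangent plane and $a(u)\ge1$ the area element of this graph. For non-negative $\rho\in C_c(\mathbb R^q)$, put

$$I=\int w(x_u)\rho(u)\,du,\qquad I_*=\int\omega(x_u,T_u)\rho(u)\,du.$$

We claim that, for every $\beta>0$,

$$\lim_{j\to\infty}\limsup_{\delta\to0}\ \mathbb P\Big(|I-I_*|\ge\eta\!\int\!\rho+\beta\Big)=0.\tag{3}$$

Write $z=(u,\psi(u)-\delta b)$. The points $(u,b,R)$ have intensity $\Lambda^2du\,db\,dR$, so one process can be used for all $\delta$. A point contributes to $I$ the amount

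$$\frac{\omega(z,RT_0)}{\theta\Lambda^2}\int g\Big(R^{-1}\Big(t,\ b+\frac{\psi(u+\delta t)-\psi(u)}\delta\Big)\Big)\rho(u+\delta t)\,dt.$$

For $\delta\le1$, only the finitely many points in a fixed bounded region contribute. Let $y$ be the projection of $(0,b)$ onto $T_u^\perp$, so that $db=a(u)\,dy$. As $\delta\to0$, the variable $I$ converges almost surely to

$$Z=\frac1{\theta\Lambda^2}\sum\omega(x_u,RT_0)\frac{\rho(u)}{a(u)}\,\xi,\qquad \xi=g_{R^{-1}T_u}(R^{-1}y).$$

The intensity is now $\Lambda^2a(u)\,du\,dR\,dy$. For fixed $u$, the measure $\xi\,dR\,dy$ is a probability measure under which $\xi$ has the law of $\zeta$. We split $Z$ into three parts.

- The expected number of points with $\rho(u)>0$ and $\xi>\Lambda^3$ is at most $\Lambda^{-1}\int_{\{\rho>0\}}a$. This tends to zero as $j\to\infty$.
- The terms with $\Lambda<\xi\le\Lambda^3$ have expected sum at most $\int\rho/(j\theta_0)$. This also tends to zero.
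- The sum of the terms with $\xi\le\Lambda$ has variance at most $\int\rho^2/(\theta_0^2\Lambda)$, which tends to zero. Its mean is
$$\int\rho(u)\int\omega(x_u,RT_0)\,\frac{\vartheta(R^{-1}T_u)}\theta\,dR\,du.$$

The probability measure $\theta^{-1}\vartheta(R^{-1}T_u)\,dR$ gives mass at most $1/(j\theta_0)$ to the set where $R^{-1}T_u\notin\mathcal N$. Elsewhere, $|\omega(x_u,RT_0)-\omega(x_u,T_u)|\le\eta$. The last mean is thus within $(\eta+1/(j\theta_0))\int\rho$ of $I_*$. This proves (3).

**All patches and scenes.** Fix $c$ such that $(c,v)\in\Omega$ for almost every $v$. By the constant rank theorem, $F(c,\cdot)$ is locally a submersion onto a piece of a graph as above. The conditional law $P_c$ of $(F,T)$ is therefore a countable sum of patch measures with densities $\rho\in L^1$.

For $\beta<\eta/2$, approximate $P_c$ to within $\beta$ in total variation norm by a finite sum of patch measures with densities in $C_c$ and total mass at most one. This changes the integral of $\omega$ by at most $\beta$. It changes the integral of $w$ by a variable of mean absolute value at most $\beta/\theta_0$. By (3) and Markov's inequality,

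$$\limsup_{j\to\infty}\limsup_{\delta\to0}\ \mathbb P\Big(\Big|\int w\,dP_c-\int\omega\,dP_c\Big|>3\eta\Big)\le\frac\beta{\theta_0\eta}.$$

As $\beta$ is arbitrary, the left side is zero. The law of $w$ does not depend on $c$. Integrating over $c$, with $\delta$ restricted to a sequence, the reverse Fatou lemma gives $j$ and $\delta$ for which the joint failure probability is below $\eta$. By Fubini's theorem, some realisation of $w$ works. ∎

### A.2. Theorem 5.1 (Parallax principle)

*Proof.* Locally, $f(c,\cdot)$ is a submersion onto an open subset of $\mathbb R^q$ followed by an embedding. Each $J^r$ factors through the same submersion and has $f$ among its components. So each $J^r$ satisfies Assumption 4.1, with the same $q$ and a larger ambient dimension.

Let $\mathcal W_r$ be the closure in probability of $\{\mathbb E[w(J^r)\mid c]:w\in C_c,\ w\ge0\}$. Lemma A.2 with $F=J^r$, after rescaling $\omega$, gives $\mathcal W_{r+1}\subseteq\mathcal W_r$. Hence $\mathcal W_r\subseteq\mathcal W_0$ for all $r$.

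By martingale convergence and the density of $C_c$ in $L^1$, the given $\omega$ is an $L^1$ limit of variables $w(J^r)$ with $w\in C_c$ and $w\ge0$. Conditional expectation is continuous in $L^1$, so $\mathbb E[\omega\mid c]\in\mathcal W_0$. ∎

### A.3. Lemma 5.3 (Analytic rendering)

*Proof.* For scenes in the given set, $J^r(c,v)$ is defined and continuous for all $v$. Suppose $J^r(c,v)=J^r(c',v')$ for every $r$. The images of small neighbourhoods of $v$ and $v'$ are graphs over their common tangent plane.

For such a graph $u\mapsto(u,\psi(u))$, we have $D^r\psi=\Psi_r(J^r)$, with smooth maps $\Psi_r$ that do not depend on $\psi$. This is clear for $r=0$. Since $u$ is a linear function of $J^r$, the subspace $\operatorname{im}D_uJ^r$ smoothly determines the matrix $D_uJ^r$. The chain rule then gives $\Psi_{r+1}$ from $\Psi_r$.

The two graphs thus have the same Taylor series, and coincide locally. So the set of $v$ that agree to all orders with some $v'$ is open. It is closed by compactness, and hence equals $\mathcal V$. By symmetry, $f(c,\mathcal V)=f(c',\mathcal V)$, and so $\Phi(c)=\Phi(c')$.

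Thus $\Phi$ is constant on the fibres of the Borel map $(J^r)_{r\ge0}$. By Lusin's separation theorem, it is a Borel function of that map. Take $U$ to be the sure event. ∎

### A.4. Theorem 5.4 (Signature views)

*Proof.* Consider one code $\Phi$. Choose a finite Borel partition $(A_j)$ of its target space, and points $a_j$, such that

$$\mathbb E\sum_j\mathbf 1\{\Phi\in A_j\}\|a_j-\Phi\|^2<\varepsilon.\tag{4}$$

Apply Theorem 5.1 to $\mathbf 1_U\mathbf 1\{\Phi\in A_j\}$, and add a small positive constant to the result. This gives positive, bounded, continuous functions $w_j$ for which $W_j=\mathbb E[w_j(x)\mid c]$ is as close as we wish, in probability, to $\mathbb P(U\mid c)\mathbf 1\{\Phi\in A_j\}$.

Put $\pi=\sum_jw_j$ and $s=\sum_jw_ja_j/\pi$. By convexity and the law of large numbers,

$$\|\hat c-\Phi\|^2\le\sum_i\alpha_i\|s(x^i)-\Phi\|^2\le\frac{\sum_{i,j}w_j(x^i)\|a_j-\Phi\|^2}{\sum_{i,j}w_j(x^i)}\ \xrightarrow{V\to\infty}\ \frac{\sum_jW_j\|a_j-\Phi\|^2}{\sum_jW_j}.$$

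As the approximation improves, the last ratio tends in probability to the integrand of (4), because $\mathbb P(U\mid c)>0$. All these quantities are dominated by the integrable variable $\max_j\|a_j-\Phi\|^2$. The claimed bound follows.

Do this for each object, and multiply each $\pi_k$ by a constant so that $\pi_k<1/K$. Give slot $K$ the value zero and the remaining weight. Finally, append the coordinate $Mk$ to slot $k$. The slots are bounded, so for large $M$ the identity is the unique optimal matching, for Euclidean or squared Euclidean cost. ∎

### A.5. Theorem 5.6 (Harmonic bound)

*Proof.* **(a)** Put $w_i=\pi_{k_i}(x^i)$, $\xi_i=w_i(s_{k_i}(x^i)-\Phi)$ and $W=\sum_iw_i$. We use a standard device for self-normalised sums, the identity $W^{-2}=\int_0^\infty te^{-tW}dt$.

For a scene-based matching, condition on $c$. The pairs $(w_i,\xi_i)$ are then i.i.d. Let $\varphi(t)=\mathbb Ee^{-tw_i}$, and let $\mathbb E_t$ denote expectation after reweighting each pair by $e^{-tw_i}/\varphi(t)$. The pairs remain i.i.d. under $\mathbb E_t$, and $\xi_i$ is square-integrable because $w^2e^{-tw}$ is bounded. For $i\ne j$, we have $\mathbb E_t\langle\xi_i,\xi_j\rangle=\|\mathbb E_t\xi_i\|^2\ge0$. By Tonelli's theorem,

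$$\mathbb E\frac{\|\sum_i\xi_i\|^2}{W^2}=\int_0^\infty t\varphi^V\,\mathbb E_t\Big\|\sum_i\xi_i\Big\|^2dt\ \ge\int_0^\infty t\varphi^V\,\mathbb E_t\sum_i\|\xi_i\|^2dt\ \ge\ \mathbb E\sum_i\alpha_i^2d_i^2.$$

Since $\sum_i\alpha_i=1$, Cauchy–Schwarz gives $\sum_i\alpha_i^2d_i^2\ge(\sum_id_i^{-2})^{-1}$.

For an anchored matching, condition on $(c,x^1)$ and reweight only the pairs with $i\ge2$. Let $\mu_t$ and $\sigma_t^2$ be the mean and total variance of $\xi_2$ under $\mathbb E_t$. Since $\varphi\le1$, the sum of the two conditional errors is at least

$$\int_0^\infty te^{-tw_1}\varphi^{2V}\Big(\|\xi_1+V\mu_t\|^2+\|\xi_1+2V\mu_t\|^2+3V\sigma_t^2\Big)dt.$$

We have $\|a+b\|^2+\|a+2b\|^2\ge(\|a\|^2+\|b\|^2)/7$, because the associated $2\times2$ matrix has determinant $1$ and trace $7$. For $V\ge2$, the bracket is therefore at least $\frac17\mathbb E_t\sum_{i\le2V+1}\|\xi_i\|^2$. We finish as before.

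**(b)** Put $t_0=(\mathbb P(B)/(2CKV))^{1/m}<1$. By a union bound, the event $A=\{c\in B,\ \min_id_i>t_0\}$ has probability at least $\mathbb P(B)/2$. On $A$, we have $d_i^{-2}\le1+2\int_{t_0}^1t^{-3}\mathbf 1\{d_i\le t\}\,dt$. By Cauchy–Schwarz,

$$\frac{\mathbb P(B)^2}4\le H_V\,\mathbb E\Big[\mathbf 1_A\sum_id_i^{-2}\Big]\le H_V\,V\Big(1+2CK\int_{t_0}^1t^{m-3}dt\Big).$$

Evaluating the integral gives the three rates.

**(c)** Let $c$ and $z$ be standard Gaussian vectors in $\mathbb R^d$, with $d>m$, and let $\sigma^m$ be uniform on $(0,1)$, all independent. Take $v=(\sigma,z)$, $x=(\sigma,c+\sigma z)$ and $\Phi=c$. Given $x$, the scene is Gaussian with covariance at least $\frac12\sigma^2I$. So

$$\mathbb P(\|s(x)-c\|\le t)\le\mathbb E\min\{1,C(t/\sigma)^d\}\le C't^m.$$

Choose $s=c+\sigma z$ and $\pi=\sigma^{-2}$. Then

$$\mathcal E_V=d\,\mathbb E\Big[\Big(\sum_i\sigma_i^{-2}\Big)^{-1}\Big]=d\int_0^\infty\varphi(t)^Vdt,\qquad\varphi(t)=\mathbb Ee^{-t/\sigma^2}\le e^{-t}.$$

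For $t\le\frac14$, we have $1-\varphi(t)\ge\frac{mt}2\int_{\sqrt t}^1u^{m-3}du$. This is at least a constant times $t^{m/2}$, $t\log(1/t)$ or $t$ in the three regimes. For $V\ge16$, use $\varphi^V\le e^{-V(1-\varphi)}$ on $[0,V^{-1/2}]$ and $\varphi^V\le e^{-Vt}$ beyond it. The integral is $O(\varepsilon_m(V))$. ∎

### A.6. Theorem 6.1 (Rigid shapes)

*Proof.* Let $z^\top$ be the third row of $RX$. Then $G=x^\top x+zz^\top$, and $z$ is a standard Gaussian vector independent of $x$.

**(a)** When $X$ has rank three, $R\mapsto x$ is an analytic embedding of $SO(3)$. The set of images determines $G$, since $a^\top Ga=\max_R\|xa\|^2$. Apply Lemma 5.3 and the one-code construction in A.4.

**(b)** Let $e_j$ and $h_j$ be the elementary symmetric functions of the eigenvalues of $G$ and $x^\top x$ respectively. Put $\chi(t)=\det(tI+x^\top x)=t^3+h_1t^2+h_2t$. The matrix determinant lemma gives $\mathbb E[\det(tI+G)\mid x]=\chi(t)+\chi'(t)$. Hence

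$$\mathbb E[(e_1,e_2,e_3)\mid x]=(h_1+3,\ h_2+2h_1,\ h_2).$$

So $L=e_3-e_2+2e_1-6$ satisfies $\mathbb E[L\mid x]=0$. It is therefore orthogonal to constants and to every uniform average of slots.

Let $u$ be the viewing direction, which is uniform on the sphere. Then $h_1=e_1-u^\top XX^\top u$ and $h_2=u^\top\operatorname{adj}(XX^\top)u$. Thus $\mathbb E[h_1\mid X]=\frac23e_1$ and $\mathbb E[h_2\mid X]=\frac13e_2$. The slot $s_*=3h_2-3h_1+6$ has conditional mean $\Phi-L$. In particular, $L$ is orthogonal to $\Phi-L$.

We have $\mathbb E\Phi=6$. Reweighting by $\det G/6$ turns the Wishart law with three degrees of freedom into the one with five. Under the latter, $(e_1,e_2,e_3)$ has mean $(15,60,60)$. Therefore

$$\operatorname{Var}\Phi=6\cdot60-36=324,\qquad\mathbb EL^2=\mathbb E[L\Phi]=6(60-60+30-6)=144.$$

The squared correlation is at most $(324-144)/324=5/9$. The slot $s_*$ attains this value as $V\to\infty$.

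**(c)** Let $B$ be the event that all three singular values of $X$ are at least one. On $B$, we have $\|z\|\ge1$. For $\|z\|,\|z'\|\ge1$,

$$\|zz^\top-z'z'^\top\|_F^2\ge\tfrac12\|z-z'\|^2\|z+z'\|^2\ge\min_\pm\|z\pm z'\|^2.$$

Fix $x$. By the Lipschitz assumption, the vectors $z$ with $\|z\|\ge1$ and $\|s(x)-\Phi(x^\top x+zz^\top)\|\le t$ lie in two balls of radius $O(t)$. Their Gaussian measure is $O(t^p)$, uniformly in $x$ and $s$. Since $p>2$, Theorem 5.6 gives the lower bound.

For $\Phi=G$, the slot $\frac32x^\top x$ has conditional mean $G$. With constant weights, its error is $O(1/V)$.

**(d)** Set $\operatorname{sgn}0=-1$. We first show that, for every $V$ and every Borel set $B$ of shapes of positive probability, some Borel $\Psi(G)\in\{\pm1\}$ satisfies

$$\mathbb P\big(G\in B,\ \Psi(G)\ne\operatorname{sgn}F\big)\ge\mathbb P(B)/4\quad\text{for all }F=\sum_{i\le V}g_i(x^i),\tag{5}$$

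where the $g_i$ are arbitrary real Borel functions.

Let $u_i$ be the viewing directions. For $t\in[M]^V$, obtain $X_t$ by adding $\tau\sum_it_iu_i$ to the first column of $X$. Its shape $G_t$ and its images have three properties.

- The law of $(X_t,R_1,\dots,R_V)$ is within total variation distance $\tau MV$ of the law of $(X,R_1,\dots,R_V)$.
- The $M^V$ shapes $G_t$ are almost surely distinct, since their $(1,1)$ entries are.
- The $i$th image of $X_t$ does not depend on $t_i$.

By the last property, the values $(F_t)_t$ of any $F$ lie in a fixed linear space of dimension at most $r=VM^{V-1}$. Their signs form a class of VC dimension at most $r$. For $M>V$, Sauer's lemma bounds the number of sign patterns by $(eM/V)^r$.

Let $\Psi$ take independent uniform signs on the cells of a fine grid in shape space. Let $\beta$ be the probability that two of the $G_t$ share a cell. Average over $t$, and bound $\operatorname{sgn}F_t$ by the best of these patterns. When the cells are distinct, Massart's finite class lemma applies to the random signs. This gives

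$$\mathbb E_\Psi\sup_F\mathbb E\big[\mathbf 1_B\Psi\operatorname{sgn}F\big]\le2\tau MV+\beta+\sqrt{2(V/M)\log(eM/V)}.$$

Choose $M$ large, then $\tau$ small, then the grid fine, so that the right side is below $\mathbb P(B)/2$. Some realisation of $\Psi$ then satisfies (5).

Now partition the shapes into sets $B_j$ of probability $2^{-j}$, for $j\ge1$. Choose $V_0<V_1<\cdots$ such that $b_V\le2^{-j-2}$ whenever $V>V_{j-1}$. On $B_j$, let $\Phi$ be the function given by (5) for $V_j$ views.

For $V_{j-1}<V\le V_j$, the content $\hat c$ has the sign of $\sum_{i\le V}\pi(x^i)s(x^i)$. This sum is covered by (5), with $g_i=0$ for $i>V$. A wrong sign costs at least one, so $\mathcal E_V\ge2^{-j-2}\ge b_V$. ∎
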